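# A SHORT PROOF OF THE COMPLEXITY THEOREM FOR MAXIMUM ENTROPY SAMPLING

Claude

*Autonomous unpublished manuscript*

Ko, Lee and Queyranne classified four problems of optimizing a principal minor of a rational symmetric positive definite matrix. Minimization with no constraint on the order of the minor takes polynomial time. Unconstrained maximization is NP-hard. With the order prescribed, both minimization and maximization are NP-hard, even for $n\times n$ matrices with entries in $\{0,1,3n\}$. We give a short proof of this theorem. All three hardness results follow from one estimate, which is read off from the definition of the determinant. The polynomial case rests, as in the original proof, on the general algorithm for minimizing a submodular function.

---

Suppose that only some of $n$ jointly Gaussian random variables can be observed. Among subsets $S$ of a given size, the one of greatest entropy is the one whose covariance matrix $A[S]$ has the greatest determinant. Finding it is the *maximum entropy sampling* problem of Shewry and Wynn (1987); see Fampa and Lee (2022, 2025) for algorithms and applications. Replacing maximization by minimization, or dropping the constraint on the size, gives three related problems. Ko, Lee and Queyranne (1995, Theorem 1) determined the complexity of all four.

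Their reductions use the adjacency matrix of an $n$-vertex graph with $3n$ added along the diagonal, and they depend on three lemmata. The first states that inserting an edge decreases the determinant. Its proof combines a Schur complement, a spectral norm estimate and the Geršgorin disc theorem. The second identifies the extreme values of the minors, using the eigenvalues of circulant matrices. The third bounds the minor of a set that contains an edge. For unconstrained maximization, the matrix is then multiplied by a scalar found by binary search.

Later work has strengthened the results on maximization. Çivril and Magdon-Ismail (2009) give a reduction from exact cover for the constrained problem, and Kulesza and Taskar (2012) adapt it to the unconstrained one. Koutis (2006) and Ohsaka (2022) prove exponential inapproximability for these two problems, respectively, and Ohsaka (2024) shows that the constrained problem is hard on arrowhead matrices. For NP-hardness alone there is a familiar shortcut: Hadamard's inequality, with its case of equality, justifies the original reduction for constrained maximization. But it gives no lower bound on a determinant, and so it does not help with minimization. For constrained minimization with entries in $\{0,1,3n\}$, we know of no earlier proof other than the original one.

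Our purpose is to obtain all three hardness results from one observation: *when the diagonal is large, the determinant counts edges.* If the diagonal entries equal $d$, the minor of a set of $s$ vertices spanning $m$ edges is

$$d^s-m\,d^{s-2}+\text{terms of lower degree in } d,$$

and a crude count shows that the last terms matter less than half an edge once $d\ge 3s^3$. The theorem prescribes $d=3n$, but a reduction is free to enlarge $n$ by adding isolated vertices. Thus we need no Schur complements, eigenvalues or binary search, and we never evaluate the minor of a clique.

Several ingredients are borrowed. The matrix, the use of cliques and stable sets, the idea of scaling, and the appeal to submodular minimization are due to Ko, Lee and Queyranne. That a coefficient of the characteristic polynomial of a graph counts its edges is classical (see Biggs 1993, Chapter 2), and padding an instance is a standard device. Our contribution is to notice that these last two facts make the three lemmata unnecessary.

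Section 1 fixes the notation and lists the general results that we quote. Section 2 states and proves the theorem, and Section 3 compares our estimate with the one it replaces.

## 1. DEFINITIONS AND NOTATION

An instance consists of a rational symmetric positive definite matrix $A$, indexed by $N=\{1,\dots,n\}$, and a set $F\subseteq N$ of *forced* indices. Numbers are encoded in binary. For $S\subseteq N$, we write $A[S]$ for the principal submatrix indexed by $S$, with $\det(A[\emptyset])=1$.

Problems $\mathbf P(\min,\cdot)$ and $\mathbf P(\max,\cdot)$ ask for a set $S$ with $F\subseteq S\subseteq N$ that minimizes or maximizes $\det(A[S])$. In $\mathbf P(\min,\|)$ and $\mathbf P(\max,\|)$, the input also contains an integer $s$, and we require $|S|=s$. Any indices that are ineligible for selection can be deleted from $A$ beforehand.

Graphs are simple and undirected. For a graph $G$ on $N$, let $M_G$ be its adjacency matrix. If $d\ge n$, then $dI+M_G$ is strictly diagonally dominant with positive diagonal, and therefore positive definite. Problems CLIQUE and STABLE SET ask whether a graph has a given number of pairwise adjacent, or pairwise nonadjacent, vertices. Both are NP-complete (see Garey and Johnson 1979).

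The remaining facts are needed only for $\mathbf P(\min,\cdot)$. A function $g$ on the subsets of a finite set is *submodular* if

$$g(S\cup\{i\})+g(S\cup\{j\})-g(S)-g(S\cup\{i,j\})\ \ge\ 0 \tag{1}$$

for all $S$ and all distinct $i,j\notin S$. This is equivalent to the usual definition (see Schrijver 2003, Chapter 44). Given an evaluation oracle for an integer-valued submodular function $g$ and an integer bound $B$ on $|g|$, a minimizer can be found in time polynomial in the size of the ground set and $\log B$ (Grötschel, Lovász and Schrijver 1988). Rational determinants can be computed in polynomial time (Edmonds 1967). The logarithm of a positive rational can be computed to within $2^{-b}$ in time polynomial in $b$ and the size of the rational (see Brent 1976).

## 2. COMPLEXITY

**Theorem 1** (Ko, Lee and Queyranne). *For rational symmetric positive definite $n\times n$ matrices $A$, the following hold.*

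i. *There is a polynomial-time algorithm for $\mathbf P(\min,\cdot)$.*

ii. *$\mathbf P(\min,\|)$ is NP-hard, and remains so when $F=\emptyset$ and every entry of $A$ lies in $\{0,1,3n\}$.*

iii. *$\mathbf P(\max,\cdot)$ is NP-hard, and remains so when $F=\emptyset$.*

iv. *$\mathbf P(\max,\|)$ is NP-hard, and remains so when $F=\emptyset$ and every entry of $A$ lies in $\{0,1,3n\}$.*

The proof uses one lemma.

**Lemma 1.** *Let $S$ be a set of $s\ge1$ vertices spanning exactly $m$ edges of a graph $G$, and let $A=dI+M_G$, where $d\ge 3s^3$. Then*

$$\left|\det(A[S])-\left(d^s-m\,d^{s-2}\right)\right|<\tfrac12\,d^{s-2}.$$

**Proof.** Expand $\det(A[S])$ as a sum over the permutations of $S$. A permutation that moves exactly $k$ points contributes $0$ or $\pm d^{s-k}$. The identity contributes $d^s$. A transposition contributes $-d^{s-2}$ if its two points are adjacent, and $0$ otherwise. Every other permutation moves $k\ge3$ points, and for each such $k$ the number of these permutations is at most

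$$\binom sk k!\ \le\ s^k\ \le\ s^{3(k-2)}\ \le\ (d/3)^{k-2}.$$

Their total contribution therefore has absolute value at most

$$\sum_{k=3}^{s}(d/3)^{k-2}d^{s-k}<d^{s-2}\left(\tfrac13+\tfrac19+\cdots\right)=\tfrac12\,d^{s-2}.\qquad\square$$

**Proof of Theorem 1.** We take $F=\emptyset$ in all three reductions.

*Parts ii and iv.* Consider an instance of CLIQUE with target size $s$, where we may assume that $s$ is at least $2$ and at most the number of vertices. Add $s^3$ isolated vertices. This takes polynomial time and creates no new clique of size $s$. Call the resulting graph $G$, let $n$ be its number of vertices, and put $d=3n$. Since $d\ge3s^3$, Lemma 1 applies to every set $S$ of $s$ vertices.

For $A=dI+M_G$, the lemma gives

$$\det(A[S])\le d^s-\left(\binom s2-\frac12\right)d^{s-2}\iff S\text{ spans }\binom s2\text{ edges of }G.$$

For $A=dI+M_{\overline G}$, where $\overline G$ is the complement of $G$, it gives

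$$\det(A[S])\ge d^s-\frac12\,d^{s-2}\iff S\text{ spans no edge of }\overline G.$$

Each condition on the right says that $S$ is a clique of $G$. Both matrices are positive definite, of order $n$, with entries in $\{0,1,3n\}$. So the first equivalence proves ii, and the second proves iv.

*Part iii.* Consider an instance of STABLE SET with an $n$-vertex graph $G$ and target size $p$, where $1\le p\le n$. Put

$$d=3n^3,\qquad \delta=\frac1{2d^2},\qquad \alpha=1+\frac\delta n,\qquad A=\frac\alpha d\,(dI+M_G).$$

This matrix is rational, positive definite and computable in polynomial time. If $S$ is stable, then $A[S]=\alpha I$, so $\det(A[S])=\alpha^{|S|}$. If $S$ spans an edge, then Lemma 1 gives

$$\det(A[S])<\alpha^{n}(1-\delta)\le e^{\delta}e^{-\delta}=1.$$

Hence $\det(A[S])\ge\alpha^p$ exactly when $S$ is a stable set with at least $p$ vertices. This proves iii.

*Part i.* Let $f(S)=\ln\det(A[S])$, and regard $A$ as the Gram matrix of vectors $v_1,\dots,v_n$. For $i\notin S$, the ratio $\det(A[S\cup\{i\}])/\det(A[S])$ is the squared distance from $v_i$ to the span of $\{v_j:j\in S\}$. This distance cannot increase when $S$ grows, so $f$ satisfies (1).

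It remains to pass to integer values. Let $q$ be the product of the denominators of the entries of $A$, let $a=\lceil\max_{i,j}|A_{ij}|\rceil$, and let $U=n!\,(qa)^n$. Every number $q^n\det(A[S])$ is an integer between $1$ and $U$. Hence $|f|\le\ln U$, and distinct values of $f$ differ by at least $1/U$. Put $K=(2n^2+3)U$, a number with polynomially many bits. By a fixed polynomial-time procedure, compute from $S$ an integer $h(S)$ within $1$ of $Kf(S)$, and set

$$g(S)=h(S)-2|S|^2.$$

Replacing $Kf$ by $h$ lowers the left side of (1) by at most $4$, and the term $-2|S|^2$ raises it by exactly $4$. Thus $g$ is submodular. Moreover, $f(S)>f(T)$ implies

$$g(S)-g(T)\ge K/U-2-2n^2>0.$$

So a minimizer of $g$ over the supersets of $F$ also minimizes $f$ over those sets. Since $|g|\le KU+2n^2+1$, we can find one in polynomial time by applying submodular minimization to $T\mapsto g(F\cup T)$ on the subsets of $N\setminus F$. (If $F=\emptyset$ and the empty set is to be excluded, force each index in turn and keep the best answer.) This proves i. $\square$

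## 3. REMARKS

With diagonal $3n$, the monotonicity lemma of Ko, Lee and Queyranne holds for every $s\le n$, whereas Lemma 1 requires $s^3\le n$. Because of the padding, this costs nothing in Theorem 1. Within its range, Lemma 1 compares any two $s$-sets that span different numbers of edges, whether or not one induced graph can be obtained from the other by inserting edges. For $s^3\le n$, every least minor of order $s$ of $3nI+M_G$ therefore comes from a densest $s$-vertex induced subgraph, and every greatest one from a sparsest.

The simplification lies in parts ii–iv. Part i follows the original route, which observes that $f$ can be approximated to any precision. Rounded values of a submodular function need not be submodular, so we have written out that step, using the standard device of adding a concave function of $|S|$. The submodularity of $f$ is the classical Hadamard–Fischer–Koteljanskii inequality (see also Kelmans and Kimelfeld 1983), and its proof by distances is well known.
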